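# A log log d statistical query threshold for structure discovery in regression with dependent covariates and Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a regression model with $d$ covariates, at most $r$ of them relevant, and errors independent of the covariates. The design is unknown. We only assume that the density of each covariate on $[0,1]$, given all the others, lies between $1/\Lambda$ and $\Lambda$. We ask how large $r$ can be if the relevant covariates, their linearity and their interactions of every order must be found without a search over subsets. (a) For bounded multilinear functions whose nonzero effects are at least $4^{-r}$, standard Gaussian errors and any fixed $\Lambda>1$, the answer for statistical query algorithms has order $\log\log d$. Below a multiple of $\log\log d$, the whole structure is found in time $d^{1+o(1)}$. From a larger multiple up to $\sqrt d$, naming a single relevant covariate takes $d^{cr}$ queries or a tolerance below $d^{-cr}$. (b) The upper bound extends to Lipschitz functions and unknown error laws without moments. The exponent of $d$ is then the largest number of covariates in one mixed term that fail a weak form of linearity, or one if none fails. This exponent is optimal for statistical queries. (c) The threshold depends on the error law. With Laplace errors, the threshold for naming one relevant covariate of a multilinear model has order $\log d$.

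**Keywords:** Variable selection, interactions, dependent design, statistical queries, deconvolution.

**AMS classifications:** 62G08, 68Q17, 68Q32.

## 1. Introduction

Before a regression model with many covariates is fitted, one would like to know which covariates matter, which of them act linearly, and which act together. When few covariates matter, a moderate sample contains this information. The difficulty is to extract it without visiting all the small subsets of covariates.

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+\varepsilon,\qquad X\in[0,1]^d. \tag{1}$$

The error $\varepsilon$ is independent of $X$, and $m$ depends on at most $r$ coordinates. In their working paper on the GRID procedure, Giordano, Lahiri & Parrella (henceforth GLP) call a covariate *linear* if $m$ is affine in it when the others are fixed. They set the goal of classifying the covariates and finding the mixed terms, at a cost that does not grow with the order of these terms. Their analysis assumes a uniform design.

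We study when this goal can be reached under an unknown dependent design, whose one-dimensional conditional densities lie in $[1/\Lambda,\Lambda]$. Throughout, $|m|\le1$. We call $m$ *multilinear* if all its relevant covariates are linear. The results are the following.

(a) *Arbitrarily weak dependence can hide a strong multilinear signal.* For every $\Lambda>1$ and large $r$, there is a model with standard Gaussian errors and $\operatorname{Var}m(X)=1/2$ in which any $cr$ covariates are independent of $Y$, up to a total variation error $\exp(-e^{cr})$. Hence no polynomial statistical query algorithm finds a relevant covariate once $r\ge c_2\log\log d$ (Theorems 1 and 2).

(b) *The double exponential is the true order.* For Lipschitz $m$ whose nonzero effects are at least $4^{-r}$, the whole structure is recovered in $\exp(e^{O(r)})\,d^{\omega}\log d$ operations, with an unknown error law. Here $\omega\ge1$ bounds the number of covariates in a mixed term that are not *quasi-linear*, in the sense of section 2. Linear covariates never count towards $\omega$ (Theorem 3).

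(c) *The second exponential comes from the errors.* With Laplace errors, one relevant covariate of a multilinear model with oscillation at least one is found in $e^{O(r)}d\log d$ operations. The single exponential is necessary for statistical queries (Theorems 2 and 4).

| Design | Errors | Polynomial time | No polynomial statistical query algorithm |
|---|---|---|---|
| Uniform | Gaussian or Laplace | every $r$ (known) | |
| Any fixed $\Lambda>1$ | Laplace | $r=O(\log d)$ | $r/\log d\to\infty$ |
| Any fixed $\Lambda>1$ | Gaussian | $r\le c_1\log\log d$ | $r\ge c_2\log\log d$ |

Table 1: Naming one relevant covariate of a multilinear model with $|m|\le1$ and $\operatorname{Var}m(X)\ge1/2$.

The statistical limits of nonparametric variable selection were found by Comminges & Dalalyan (2012), with an estimator that examines all small subsets. Work on fast methods, which includes the RODEO of Lafferty & Wasserman (2008), has mainly followed two routes.

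The first route uses independent covariates. Under the uniform design, and with errors of finite variance, a linear covariate satisfies
$$\operatorname{Cov}\{Y^2,(X_j-1/2)^2\}=E(\partial_jm)^2/180,$$
whatever its interactions are. This gives the first row of table 1. Identities of this kind underlie Andoni *et al.* (2014) and Fan *et al.* (2016). For a fixed model with a product design, Joshi *et al.* (2024) determine the exponent of $d$ in the query complexity.

The second route allows dependence and adds another resource. Azadkia & Chatterjee (2021) assume that every insufficient set of covariates can be improved by a fixed amount by adding one covariate. Chandrasekaran & Klivans (2025) treat binary designs with randomly perturbed parameters. Awasthi *et al.* (2013) use a binary analogue of our design condition, but they may evaluate $m$ at chosen points near the data. Finally, the journal version of GRID (Giordano *et al.* (2020)) lets $r$ grow as a power of $n$, under regularity conditions of its own. To our knowledge, neither a threshold at $\log\log d$ nor its dependence on the error law appears in this literature.

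Section 2 gives the assumptions. Section 3 explains how the structure can be hidden, and why it cannot be hidden completely. Section 4 states the upper bounds and the thresholds, and section 5 describes the procedure. The proofs are in the appendix.

## 2. Basics of the model and of statistical queries

Let $\Xi=\{1,\dots,d\}$, with $d\ge2$. We write $x_J$ for the coordinates in $J\subseteq\Xi$ and $x_{-J}$ for the others. For $J\neq\emptyset$ and $j\in\Xi$, put

$$\mathcal I_J(m)=2^{-|J|}\sup_{x,x'}\Big|\sum_{V\subseteq J}(-1)^{|V|}m(x'_V,x_{-V})\Big|,$$

$$\mathcal N_j(m)=\tfrac14\sup_{x,s}\big|m(x_j+s,x_{-j})-2m(x)+m(x_j-s,x_{-j})\big|,$$

where all points lie in the cube. The relevant covariates are $R=\{j:\mathcal I_{\{j\}}>0\}$. As in GLP, the nonlinear, linear and irrelevant ones are denoted by
$$C=\{j:\mathcal N_j>0\},\qquad A=R\setminus C,\qquad U=\Xi\setminus R.$$
The covariates of $J$ share a mixed term when $\mathcal I_J>0$. The *structure* of $m$ consists of $C$, $A$, $U$ and the family $\{J:\mathcal I_J>0\}$. The pairs in this family give the interactions shown in the GRID plot. We call $m$ *$\kappa$-separated* if every $\mathcal I_J$ and $\mathcal N_j$ is either zero or at least $\kappa$.

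Fix $K\ge2$. A covariate $j\in R$ is *quasi-linear* if there is a function $\ell_j:[0,1]\to[0,\infty]$, with $\int\ell_j\le K$, such that every section $u(t)=m(t,x_{-j})$ satisfies

$$\min\{u(t)-\min u,\ \max u-u(t)\}\ge e^{-\ell_j(t)}(\max u-\min u),\qquad t\in[0,1]. \tag{2}$$

Let $A^*$ be the set of these covariates, and $C^*=R\setminus A^*$. We use the following assumptions.

**A1)** $X$ has a density on $[0,1]^d$. For every $j$, the conditional density of $X_j$ given $X_{-j}$ lies in $[1/\Lambda,\Lambda]$.

**A2)** $\varepsilon$ is independent of $X$, and $P(|\varepsilon|>\sigma)\le1/8$, where $\sigma\ge1$.

**A3)** $|R|\le r$, $|m|\le1$ and $|m(x)-m(x')|\le L\|x-x'\|_1$, where $L\ge2$.

**A4)** $\mathcal I_J(m)=0$ for all $J\subseteq C^*$ with $|J|>\omega$, where $1\le\omega\le r$.

*Remark 2.1:* A1 is a continuous form of the condition of Santha & Vazirani (1986), and $\Lambda=1$ is the uniform design. It holds for every joint density with values in $[\Lambda^{-1/2},\Lambda^{1/2}]$. It also holds for every mixture of product densities with factors in $[1/\Lambda,\Lambda]$. By the chain rule, A1 implies that the conditional density of $X_V$, given any set of other coordinates, lies in $[\Lambda^{-|V|},\Lambda^{|V|}]$.

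*Remark 2.2:* A linear covariate satisfies (2) with
$$\ell(t)=-\log\min(t,1-t),\qquad \textstyle\int\ell=1+\log2<2 .$$
So $A\subseteq A^*$, and multilinear models satisfy A3 and A4 with $L=K=2$ and $\omega=1$. More generally, let $m=u(x_{-j})+v(x_{-j})\psi(x_j)$, with $\psi$ unknown, nonconstant and analytic on the closed interval. Rescale $\psi$ to have range $[0,1]$. Then (2) holds with $\ell_j=\ell\circ\psi$, which is integrable. For example, GLP consider
$$2x_1+x_2^2x_3+10x_4x_5x_6+e^{x_7}.$$
For a suitable $K$, all seven covariates are quasi-linear, and $\omega=1$.

Our computational lower bounds use the model of Kearns (1998). A *statistical query algorithm* with tolerance $\tau$ adaptively submits measurable functions $\chi(x,y)\in[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $E\chi(X,Y)$. Means over $n$ observations correspond to $\tau\approx n^{-1/2}$. The algorithm is *polynomial* if $1/\tau$ and the number of queries are polynomial in $d$.

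The algorithm *names a relevant covariate* over a class of models if it returns an element of $R$ with probability at least $1/2$, for every model in the class and all admissible answers. Bounds in this framework need no complexity conjecture, but they do not cover every conceivable algorithm.

## 3. The main idea for hiding and discovering the structure

### 3.1 Hiding the linear effects

The first theorem gives a design under which exponentially many conditional moments of $m(X)$ are exactly constant.

**Theorem 1.** *For every $\Lambda>1$ there are $c_0>0$ and $r_0$ with the following property. For each $r\ge r_0$ there are integers $D\ge c_0r$ and $N\ge e^{c_0r}$, a $4^{-r}$-separated multilinear function $m:[0,1]^r\to[-1,1]$, and a density on $[0,1]^r$ satisfying A1, such that, for every $|J|\le D$, $X_J$ is uniform and*

$$E\{m(X)^i\mid X_J\}=\int_{-1}^1\frac{u^i\,du}{\pi\sqrt{1-u^2}},\qquad 0\le i<N. \tag{3}$$

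*In particular, $\operatorname{Var}m(X)=1/2$.*

The construction uses the coset codes of the wiretap channel (Wyner (1975), Ozarow & Wyner (1984)). A random message is encoded so that any $2D$ symbols reveal nothing about it. Each symbol slightly tilts the density of one covariate, and $m$ is the multilinear extension of the decoder. This gives (3) up to an exponentially small error. A small correction of the design then makes (3) exact, and exactness produces the second exponential.

Now place these $r$ covariates at unknown positions among $d$, and let the others be independent and uniform. We call these the *hidden models*. Suppose that the error has a density $f_\varepsilon$ with an integrable weak derivative, and put

$$\zeta=\min_{1\le s<N}(5/N)^s\,\|f_\varepsilon^{(s)}\|_1,$$

where the norm is infinite if the weak derivative is not an integrable function.

**Theorem 2.** *In a hidden model, for every $|J|\le D$, the law of $(X_J,Y)$ is within total variation distance $\zeta$ of the product of the uniform law and the law of $Y$. If $d\ge4r$, every statistical query algorithm with tolerance $\tau\ge4\sqrt N\zeta$ that names a relevant covariate over the hidden models makes at least*

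$$\frac{\tau^2\,(d/r)^{D+1}}{16\,\Lambda^{2r}\,(1+2\|f_\varepsilon'\|_1)^2} \tag{4}$$

*queries. For large $r$, the quantity $4\sqrt N\zeta$ is at most $e^{-N}$ for standard Gaussian errors, and at most $20/\sqrt N$ for standard Laplace errors.*

*Remark 3.1:* The first statement is not restricted to statistical queries. With Gaussian errors and $n=o(e^N)$, no test based on the response and $D$ given covariates can tell whether they are relevant. Matching moments is a familiar route to lower bounds (Lepski *et al.* (1999), Diakonikolas *et al.* (2017)). The point of Theorem 1 is that $r$ linear covariates suffice to match $e^{c_0r}$ of them under A1.

### 3.2 Identifying the hidden effects

Complete hiding is impossible, because of a Harnack inequality. Let $g$ be obtained from $m$ by fixing the coordinates in a set $T$, and let $M_+$ and $M_-$ be its maximum and minimum. Let $g_0$ be obtained from $g$ by setting $x_j=1/2$ for all $j\in A^*\setminus T$.

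**Lemma 1.** *Under A3 and A4, wherever the exponent is finite,*

$$|M_\pm-g_0(x)|\le\exp\Big\{\sum_{j\in A^*\setminus T}\ell_j(x_j)\Big\}\,|M_\pm-g(x)|. \tag{5}$$

*Moreover, $g_0(x)=\sum_Jg_J(x_J)$, where the sum is over $J\subseteq C^*\setminus T$ with $|J|\le\omega$, and $|g_J|\le2^{|J|}$.*

So, when $g$ is very close to an extreme value, one of two things happens. Either some quasi-linear covariate takes an unusual value, or the low order function $g_0$ is also nearly extreme. Both events show in marginals of dimension at most $\omega$.

**Proposition 1.** *Assume A2–A4, and let $X$ have any density that is positive almost everywhere on the cube. If $Y$ and $X_J$ are conditionally independent given $X_T$ for all $J\subseteq\Xi\setminus T$ with $|J|\le\omega$, then $R\subseteq T$.*

*Remark 3.2:* For $\omega=1$, this shows that the gain assumed by Azadkia & Chatterjee (2021) is positive in each such model. Theorem 2 shows that the dependence behind it can be doubly exponentially small in $r$. The next section shows that nothing worse can happen under A1.

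## 4. Inference from the extremes of the regression function

Let $\varphi$ be the characteristic function of $\varepsilon$, and put
$$\Omega(t)=\sup_{|s|\le t}1/|\varphi(s)|.$$
We count real arithmetic operations and evaluations of elementary functions at unit cost, and also evaluations of $\varphi$ when it is known.

**Theorem 3.** *Assume A1–A4, and let $\kappa,\alpha\in(0,1]$. There is $c=c(\Lambda,\sigma,L,K)$ such that the following holds with*

$$\mathcal M=\exp\{e^{cr}\log^3(2/\kappa)\}. \tag{6}$$

*If $n\ge\mathcal M\log(d/\alpha)$, the procedure of section 5 uses at most $\mathcal Mnd^\omega$ operations. With probability at least $1-\alpha$, it returns a function $\hat m$ of at most $r$ covariates such that*
$$\inf_{b\in\mathbb R}\|\hat m-m-b\|_\infty\le\kappa/3,$$
*and it returns the exact structure if $m$ is $\kappa$-separated. It can also be run with $\mathcal Md^\omega$ statistical queries of tolerance $1/\mathcal M$.*

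*If the error law is known, the same holds with*

$$\mathcal M=\exp\{cr^2(r+\log(2/\kappa))\}\ \Omega(e^{cr}\kappa^{-3})^2, \tag{7}$$

*whenever this is finite.*

The exponent $\omega$ cannot be lowered. The following example is of the type studied by Joshi *et al.* (2024).

**Proposition 2.** *Let the design be uniform, the errors standard Gaussian, and $m(x)=\cos(2\pi\sum_{j\in R}x_j)$, with $R$ unknown and $|R|=\omega\le d/4$. Naming a relevant covariate takes at least $\tau^2(d/\omega)^\omega/144$ queries of tolerance $\tau$.*

For the task considered in Theorem 2, a marginal statistic removes the factor $e^{cr^3}$ from (7).

**Theorem 4.** *Assume A1, and let $\varepsilon$ be independent of $X$ with a known law. Let $m$ be multilinear, with $|m|\le1$, $|R|\le r$ and $\max m-\min m\ge\kappa$, where $\kappa\in(0,1]$. For a suitable $c=c(\Lambda)$, put*
$$\mathcal M_1=(e^r/\kappa)^c\,\Omega(e^{cr}\kappa^{-3})^2 .$$
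*If $n\ge\mathcal M_1\log(d/\alpha)$, a relevant covariate can be found with probability at least $1-\alpha$ in $\mathcal M_1nd$ operations. It can also be found with $\mathcal M_1d$ queries of tolerance $1/\mathcal M_1$.*

The upper and lower bounds now meet.

**Corollary 1.** *Fix $\Lambda>1$. Consider the nonconstant $4^{-r}$-separated multilinear models with $|m|\le1$, $|R|\le r$, a design satisfying A1, and standard Gaussian errors. There are positive constants $c_1,c_2,c_3$, depending on $\Lambda$, such that, as $d\to\infty$:*

*(i) if $r\le c_1\log\log d$, the whole structure is recovered with probability tending to one, from $d^{o(1)}$ observations and in $d^{1+o(1)}$ operations, or with $d^{1+o(1)}$ queries of tolerance $d^{-o(1)}$;*

*(ii) if $c_2\log\log d\le r\le\sqrt d$, naming a relevant covariate with tolerance at least $d^{-c_3r}$ takes at least $d^{c_3r}$ queries, even if $\operatorname{Var}m(X)=1/2$.*

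**Corollary 2.** *Fix $\Lambda>1$. Consider the multilinear models with $|m|\le1$, $|R|\le r$, $\max m-\min m\ge1$, a design satisfying A1, and standard Laplace errors. If $r=O(\log d)$, a relevant covariate can be named in polynomial time by a statistical query algorithm. If $r/\log d\to\infty$, no polynomial statistical query algorithm names one. If $r=o\{(\log d)^{1/3}\}$ and $m$ is $4^{-r}$-separated, the whole structure is recovered in $d^{1+o(1)}$ operations, with probability tending to one.*

*Remark 4.1:* The obstacle in Corollary 1 is computational. Run the second stage of section 5.2 on all sets of size at most $r$. Step 4 of the proof of Theorem 3 and Hoeffding's inequality show that $e^{O(r^2)}\log d$ observations then suffice. This is $d^{o(1)}$ as long as $r=o(\sqrt{\log d})$.

*Remark 4.2:* Two questions remain open. We do not determine the constant in front of $\log\log d$. For Laplace errors, we locate the threshold for the *whole* structure only between the orders $(\log d)^{1/3}$ and $\log d$.

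## 5. The procedure

The procedure takes $\Lambda,\sigma,L,K,r,\omega$ and $\kappa$ as inputs. It does not know the design or the set $A^*$. Its constants are large: it is built to attain the order of the lower bound, and we do not propose it for data analysis.

Several ingredients are borrowed. Extreme responses were used to learn polynomials by Kocaoglu *et al.* (2014), for uniform binary designs, and by Chen & Meka (2020), for Gaussian designs. The weights are deconvolution kernels (see Fan (1991)). The balancing step is logistic boosting (Friedman *et al.* (2000)), and it produces the overlap weights of Li *et al.* (2018). The final comparison follows Goldenshluger & Lepski (2011).

### 5.1 The weights

Put

$$\delta=\frac{\kappa}{60},\quad t_0=\frac1{4\sigma},\quad \rho=\Lambda^{-2r},\quad \theta=\frac1{\lceil32\Lambda r\rceil},\quad H=32\Lambda Kr,\quad \eta=\frac{e^{-H}}{16}.$$

Let $h$ be the largest number such that $\theta/h$ is a positive integer and $Lrh\le\eta\delta/8$. Put

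$$\gamma=\frac{\rho\delta}{100}\Big(\frac h3\Big)^r,\qquad \xi=\log\frac{6(\Lambda/h)^r}{\rho\eta}.$$

Divide $[0,1]$ into *bins* of length $h$. A *$J$-cell* is a subset of the cube obtained by assigning a bin to each coordinate in $J$. The only $\emptyset$-cell is the cube.

For a real trigonometric polynomial $\Psi(u)=\sum_ka_ke^{it_ku}$ with all $\varphi(t_k)\ne0$, let
$$\Psi^\sharp(y)=\sum_ka_ke^{it_ky}/\varphi(t_k).$$
This function is real, and

$$E\{\Psi^\sharp(Y)\mid X\}=\Psi(m(X)). \tag{8}$$

One example is $\Psi_{b,p}(u)=\cos^{2p}\{(u-b)/2\}$. Its frequencies are the integers in $[-p,p]$, and the moduli of its coefficients sum to one, so $|\Psi_{b,p}^\sharp|\le\Omega(p)$. Since $-v^2\le\log\cos v\le-v^2/2$ on $[-1,1]$,

$$e^{-p(u-b)^2/2}\le\Psi_{b,p}(u)\le e^{-p(u-b)^2/4},\qquad u,b\in[-1,1]. \tag{9}$$

We use a finite family $\mathcal W$ of weights, all bounded by a number $B$.

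*Unknown error law.* Put $p=\lceil4\xi/\eta\rceil$ and $Z_0=(h/\Lambda)^r\{t_0\delta/(8p)\}^{2p}$. The family consists of the linear combinations of $\cos(kt_0y/p)$ and $\sin(kt_0y/p)$, $0\le k\le p$, whose coefficients are multiples of $\gamma/(8p+8)$ in $[-2/Z_0,2/Z_0]$. Here $B=4(p+1)/Z_0$.

*Known error law.* Put $p=\lceil256\,\xi/(\eta\delta)^2\rceil$ and $Z_0=(h/\Lambda)^re^{-9\xi}$. The family consists of the functions $a\Psi^\sharp_{b,p}$, where $b$ is a multiple of $h$ in $[-1,1]$ and $a$ is a multiple of $\gamma/4$ in $[0,1/Z_0]$. Here $B=\Omega(p)/Z_0$.

### 5.2 The algorithm

Write $\mathbb E_n$ for the sample mean.

**O.** Let the collection $\mathcal C$ of candidate sets contain only $\emptyset$.

**I. First stage** (*building the candidates*). For each $T\in\mathcal C$ with $|T|<r$, including the sets added along the way, each $T$-cell $Q$, and each pair $w_+,w_-\in\mathcal W$, do the following.

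- *Balance.* Start with the function $F=0$ and no marked covariates. With $\pi=1/(1+e^{-F})$, define
$$\hat\lambda_+(S)=\mathbb E_n[w_+(Y)1_{Q\cap S}(X)\{1-\pi(X)\}],\qquad \hat\lambda_-(S)=\mathbb E_n[w_-(Y)1_{Q\cap S}(X)\pi(X)].$$
Look for a $J$-cell $S$, with $|J|\le\omega$ and $J\cap T=\emptyset$, such that $|\hat\lambda_+(S)-\hat\lambda_-(S)|>2\gamma$. If there is one, add $2\gamma\operatorname{sign}\{\hat\lambda_+(S)-\hat\lambda_-(S)\}1_S$ to $F$, mark the covariates in $J$, and repeat. Make at most $\lceil2/\gamma^2\rceil$ updates.
- *Scan.* For each sign, score every unmarked $j\notin T$ by the sum of the $\theta/h$ largest values of $\hat\lambda_\pm$ on the $\{j\}$-cells. Then mark one covariate of highest score for each sign, if there is any.
- Add $T\cup\{j\}$ to $\mathcal C$ for every marked $j$.

**II. Second stage** (*identifying the structure*).

- For a set $V$, let $\hat\Phi_V(x)$ be the average of $e^{it_0Y}$ over the observations in the $V$-cell containing $x$, or $1$ if there are none.
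- Choose $\hat T\in\mathcal C$ to minimize $\max_{T'\in\mathcal C}\|\hat\Phi_{T\cup T'}-\hat\Phi_T\|_\infty$, and put $\hat m=t_0^{-1}\arg\hat\Phi_{\hat T}$.
- Declare $\mathcal I_J(m)>0$ when $\mathcal I_J(\hat m)>\kappa/2$, and $\mathcal N_j(m)>0$ when $\mathcal N_j(\hat m)>\kappa/2$. Only covariates in $\hat T$ need to be examined.

## A. Proofs

We use the Hoeffding decomposition $u=\sum_Ju_J$ with respect to Lebesgue measure, where
$$u_J=\Pi_J\int u\,dx_{-J},\qquad \Pi_J=\prod_{j\in J}\Big(I-\int dx_j\Big).$$
The components are orthogonal in $L^2$. The operator $\Pi_J$ has norm at most $2^{|J|}$ on $L^1$ and on $L^\infty$. We write $\binom r{\le D}=\sum_{i\le D}\binom ri$, and $\nu v$ for the integral of $v$ under a measure $\nu$.

**Proof of Theorem 1:** Choose $\lambda\in(0,1)$ with $(1-\lambda)^{-3}\le\Lambda$. Put $k=\lfloor\lambda^2r/1000\rfloor$ and $N=2^k$. Then
$$e^{-\lambda^2r/72}\le N^{-12},\qquad 2^{-r}\le N^{-10}.$$
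Take $D=\lfloor c'r\rfloor$, with $c'=c'(\lambda)>0$ so small that, for large $r$,

$$12^D\binom r{\le2D}\le\sqrt N. \tag{10}$$

This is possible because $\binom r{\le 2D}\le\{er/(2D)\}^{2D}$. From now on $r$ is large.

*Step 1: the code.* There are $r\times k$ matrices $G_1,G_2$ over $\mathbb F_2$ such that:

- $G_1a'+G_2a$ has weight at least $r/4$ whenever $(a',a)\neq0$;
- any $2D$ rows of $G_1$ are linearly independent.

Indeed, for uniformly random matrices the first property fails with probability at most $N^2e^{-r/8}$, by Hoeffding's inequality. The second fails with probability at most $\binom r{\le2D}/N\le N^{-1/2}$.

Let $a',a$ be independent and uniform on $\mathbb F_2^k$, and let $Z=G_1a'+G_2a\in\{0,1\}^r$. Given $(a',a)$, draw the $X_j$ independently, with densities
$$1+\lambda(2Z_j-1)(2x_j-1).$$
Write $E_0$ for the expectation under this law, and $f_0$ for the density of $X$.

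The conditional density of $X_j$ given $X_{-j}$ is a mixture of the two tilted densities, so it lies in $[1-\lambda,1+\lambda]$. If $|J|\le2D$, then $Z_J$ is uniform given $a$. Hence

$$X_J\text{ is uniform and independent of }a,\qquad |J|\le2D. \tag{11}$$

*Step 2: the regression function.* Label the $N$ Chebyshev nodes $\cos\{(2i-1)\pi/(2N)\}$ as $y_a$, $a\in\mathbb F_2^k$. Let $\tilde y_a$ be $y_a$ rounded towards zero to a multiple of $2^{-r}$. For $z\in\{0,1\}^r$, let $\operatorname{dec}(z)$ be the component $a$ of a nearest codeword. Put

$$m(x)=\sum_{z\in\{0,1\}^r}\tilde y_{\operatorname{dec}(z)}\prod_{j=1}^rx_j^{z_j}(1-x_j)^{1-z_j}.$$

Then $m$ is multilinear and $|m|\le1$. The supremum defining $\mathcal I_J(m)$ is attained at vertices, where it is a multiple of $2^{-r}$. So $m$ is $4^{-r}$-separated.

Given $(Z,X)$, let $Z'_j$ be independent Bernoulli variables with means $X_j$. Then $m(X)=E_0(\tilde y_{\operatorname{dec}(Z')}\mid Z,X)$. Given $Z$ alone, $Z'$ is obtained by flipping each bit independently with probability $1/2-\lambda/6$.

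A wrong codeword is at least as close to $Z'$ as $Z$ only if at least half of the positions where it differs from $Z$ are flipped. There are at least $r/4$ such positions. Hoeffding's inequality gives

$$P\{\operatorname{dec}(Z')\ne a\}\le N^2e^{-\lambda^2r/72}\le N^{-10}.$$

Let $|J|\le D$. Conditioning on $X_J=x_J$ multiplies the probability of each value of $(Z,Z')$ by at most $6^D$. Indeed, $X_J$ has density one, each tilted density is at most $2$, and each value of $Z_j'$ has probability at least $1/3$ given $Z_j$. Therefore, by (10),

$$E_0\big(|m(X)-y_a|\ \big|\ X_J\big)\le2^{-r}+2\cdot6^DN^{-10}\le N^{-9}. \tag{12}$$

*Step 3: the exact correction.* Let $e_0=1$, and define the polynomials $e_i$ by $e_i(\cos v)=\sqrt2\cos(iv)$ for $1\le i<N$. They are orthonormal under the uniform law on the nodes $y_a$. On $[-1,1]$ we have $|e_i|\le\sqrt2$ and $|e_i'|\le\sqrt2N^2$. So every product $e_ie_{i'}$ is $4N^2$-Lipschitz.

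Consider the families $\psi=(\psi_{iJ})$, for $0\le i<N$ and $|J|\le D$, where $\psi_{iJ}$ is a continuous function of $x_J$ with $\Pi_J\psi_{iJ}=\psi_{iJ}$. With the norm $\max\|\psi_{iJ}\|_\infty$ they form a Banach space. Define

$$\Gamma_\psi(x)=\sum_{i,J}e_i(m(x))\psi_{iJ}(x_J),\qquad (\mathcal T\psi)_{iJ}=\Pi_J\,E_0\{e_i(m(X))\Gamma_\psi(X)\mid X_J\}.$$

By (11), the conditional expectation equals $\int e_i(m)\Gamma_\psi f_0\,dx_{-J}$, which is continuous. So $\mathcal T$ maps the space to itself.

Suppose that $m(X)$ were replaced by $y_a$ in both factors. By (11) and orthonormality, the conditional expectation would be $\sum_{J'\subseteq J}\psi_{iJ'}$, which $\Pi_J$ maps to $\psi_{iJ}$. Hence (12) and (10) give

$$\|\mathcal T-I\|\le2^D\cdot N\binom r{\le D}\cdot4N^2\cdot N^{-9}\le4N^{-5}.$$

Let $\psi^0$ have entry $1$ at $(0,\emptyset)$ and zero elsewhere, so that $\Gamma_{\psi^0}=1$. By the Neumann series, $\mathcal T\psi=\psi^0$ has a solution with $\|\psi-\psi^0\|\le8N^{-5}$. For this solution,
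$$\|\Gamma_\psi-1\|_\infty\le\sqrt2N^2\cdot8N^{-5}\le\lambda .$$

Put $f=\Gamma_\psi f_0$. The equation $\mathcal T\psi=\psi^0$ prescribes all the Hoeffding components of $e_i(m)f$ of order at most $D$. Summing them over the subsets of $J$ gives

$$\int e_i(m(x))f(x)\,dx_{-J}=1_{\{i=0\}},\qquad 0\le i<N,\quad |J|\le D.$$

For $i=0$, this says that $f$ is a density with uniform $J$-marginals. For $i\ge1$ it gives (3), because $e_i$ has degree $i$ and has mean zero under the arcsine law. Finally, the one-dimensional conditional densities of $f$ lie between $(1-\lambda)^2/(1+\lambda)$ and $(1+\lambda)^2/(1-\lambda)$. So A1 holds. □

The next lemma is a form of the usual second moment argument for statistical queries.

**Lemma 2.** *Let $\mathsf p(x,y)$ be a density on $[0,1]^r\times\mathbb R$, with Hoeffding components $\mathsf p_J$ in $x$. Put*
$$\epsilon=\sum_{1\le|J|\le D}\|\mathsf p_J\|_1,\qquad \beta=\int\|\mathsf p(\cdot,y)\|_2\,dy .$$
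*For an injection $\iota:\{1,\dots,r\}\to\Xi$, let $P_\iota$ have density $\mathsf p(x_{\iota(1)},\dots,x_{\iota(r)},y)$ on $[0,1]^d\times\mathbb R$. Let $d\ge4r$ and $\tau\ge2\epsilon$. Suppose that an algorithm with $q$ queries of tolerance $\tau$ returns an element of the range of $\iota$ with probability at least $1/2$, for all $\iota$ and all admissible answers. Then $q\ge\tau^2(d/r)^{D+1}/(16\beta^2)$.*

**Proof:** Let $P_0$ have density $\mathsf p_\emptyset(y)$. For a query $\chi$, orthogonality and the Cauchy–Schwarz inequality give

$$|P_\iota\chi-P_0\chi|\le\epsilon+\int\|\mathsf p(\cdot,y)\|_2\Big(\sum_{V\subseteq\operatorname{range}\iota,\ |V|>D}\|\chi_V(\cdot,y)\|_2^2\Big)^{1/2}dy .$$

Take $\iota$ uniformly at random. A fixed set $V$ lies in its range with probability at most $(r/d)^{|V|}$, and $\sum_V\|\chi_V(\cdot,y)\|_2^2\le1$. By Minkowski's inequality, the integral has second moment at most $\beta^2(r/d)^{D+1}$. So $P_0\chi$ is an admissible answer, except with probability at most $4\beta^2(r/d)^{D+1}/\tau^2$.

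Answer $P_0\chi$ whenever this is admissible. The queries and the output of the run in which every answer is $P_0\chi$ are independent of $\iota$. Therefore
$$\tfrac12\le r/d+4q\beta^2(r/d)^{D+1}/\tau^2,$$
and the bound follows from $r/d\le1/4$. □

**Proof of Theorem 2:** We use Jackson's theorem in the following form (Cheney (1966), chapter 4, section 6). If $\Psi\in C^s[-1,1]$ and $1\le s<N$, there is a polynomial of degree less than $N$ whose uniform distance from $\Psi$ is at most
$$\frac{(\pi/2)^s\,\|\Psi^{(s)}\|_\infty}{N(N-1)\cdots(N-s+1)}.$$
The denominator is at least $(N!)^{s/N}\ge(N/e)^s$, and $\pi e/2<5$.

For measurable $v$ with $|v|\le1$, the function $\Psi(u)=Ev(u+\varepsilon)$ satisfies $\|\Psi^{(s)}\|_\infty\le\|f_\varepsilon^{(s)}\|_1$. So it is within $\zeta$ of a polynomial of degree less than $N$. By (3), for $|J|\le D$, the conditional density of $Y$ given $X_J$ is then within $2\zeta$ of the density of $Y$ in $L^1$. The additional independent covariates do not affect this. The first statement follows.

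Apply Lemma 2 to $\mathsf p(x,y)=f(x)f_\varepsilon(y-m(x))$. For $J\neq\emptyset$, the operator $\Pi_J$ annihilates functions of $y$ alone. Hence $\|\mathsf p_J\|_1\le2^D\cdot2\zeta$ for $1\le|J|\le D$, and (10) gives $\epsilon\le2\sqrt N\zeta$. Also

$$\|\mathsf p(\cdot,y)\|_2\le\Lambda^r\sup_{|u|\le1}f_\varepsilon(y-u)\le\Lambda^r\Big\{f_\varepsilon(y)+\int_{y-1}^{y+1}|f_\varepsilon'|\Big\},$$

so $\beta\le\Lambda^r(1+2\|f'_\varepsilon\|_1)$. This proves (4).

For Gaussian errors, the norms of the Hermite polynomials give $\|f_\varepsilon^{(s)}\|_1\le\sqrt{s!}$. Taking $s=N-1$, we get $\zeta\le(5/\sqrt N)^{N-1}$. For Laplace errors, $s=1$ gives $\zeta\le5/N$. □

**Proof of Proposition 2:** Any $\omega-1$ relevant covariates are independent of $Y$. Apply Lemma 2 with $r=\omega$, $D=\omega-1$ and $\epsilon=0$. As in the preceding proof, $\beta\le3$. □

**Proof of Lemma 1:** Let $u$ be the restriction of $|M_\pm-g|$ to a line parallel to the axis $j\in A^*\setminus T$. Since $u\ge0$, (2) gives
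$$u(t)\ge\min u+e^{-\ell_j(t)}(\max u-\min u)\ge e^{-\ell_j(t)}u(1/2).$$
Moving the coordinates to $1/2$ one at a time proves (5).

The function $g_0$ depends only on $x_{C^*\setminus T}$. By Möbius inversion, $g_0=\sum_{J\subseteq C^*\setminus T}g_J$, with
$$g_J(x_J)=\sum_{V\subseteq J}(-1)^{|J\setminus V|}g_0(x_V,0_{-V}).$$
These terms are bounded by $2^{|J|}$, and they vanish for $|J|>\omega$ by A4. □

**Proof of Proposition 1:** Suppose that $R\not\subseteq T$. Then the section $g$ is nonconstant for $x_T$ in a nonempty open set. Fix such an $x_T$ at which the conditional density is positive almost everywhere and the conditional independences hold. We work under this conditional law.

For bounded $v$ and $|J|\le\omega$, the function $t\mapsto\operatorname{Cov}\{e^{itg(X)},v(X_J)\}$ is entire. It vanishes near zero, where $\varphi\ne0$. So it vanishes identically, and $g(X)$ is independent of $X_J$.

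For $s>0$, let $\nu_s$ be the law of $X$ given $M_+-g(X)\le s$. This event has positive probability, and conditioning on it changes no marginal of dimension at most $\omega$. Thus $\nu_sg_0=Eg_0$, by Lemma 1. Also, each $\ell_j(X_j)$ is almost surely finite, with a law that does not depend on $s$. By (5), $\nu_sg_0\to M_+$ as $s\to0$.

Hence $Eg_0=M_+$. In the same way $Eg_0=M_-$, a contradiction. □

For Theorem 3 we need two more lemmas. Let $T\subseteq R$, and let $Q$ be a $T$-cell. Take $g$, $g_0$ and $M_\pm$ as in section 3.2, with $x_T$ fixed at the centre of $Q$. Put $\Delta=M_+-M_-$, and call $Q$ *active* if $\Delta\ge\delta$. For a probability measure $\nu$ on the cube, let $s_j(\nu)$ be the total mass of its $\theta/h$ heaviest $\{j\}$-cells.

**Lemma 3.** *Let $Q$ be active and $M\in\{M_+,M_-\}$. If $\nu|M-g|\le\eta\Delta$, and $s_j(\nu)\le2\Lambda\theta$ for all $j\in A^*\setminus T$, then $\nu|M-g_0|\le\Delta/4$.*

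**Proof:** Below, $j$ ranges over $A^*\setminus T$. Let $\tilde\ell_j$ be the step function given by the averages of $\ell_j$ over the bins. Move each $x_j$, inside its bin, to a point where $\ell_j\le\tilde\ell_j$. This leaves $g_0$ unchanged, and changes $g$ by at most $Lrh$. By (5),

$$|M-g_0(x)|\le e^{\sum_j\tilde\ell_j(x_j)}\{|M-g(x)|+Lrh\}.$$

Each $\{j\}$-cell outside the $\theta/h$ heaviest ones has mass at most $2\Lambda h$. So the $\nu$-integral of $\tilde\ell_j$ over these lighter cells is at most $2\Lambda K$. By a union bound and Markov's inequality,

$$\nu\Big(\sum_j\tilde\ell_j>H\Big)\le2\Lambda\theta r+\frac{2\Lambda Kr}{H}\le\frac18 .$$

Since $|M-g_0|\le\Delta$ everywhere,
$$\nu|M-g_0|\le\Delta/8+e^H(\eta\Delta+\eta\Delta/8)\le\Delta/4.\qquad\square$$

**Lemma 4.** *Let $Q$ be active. For either choice of $\mathcal W$, there are $w_\pm\in\mathcal W$ and probability measures $\mu_\pm$ such that:*

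*(i) the density of $\mu_\pm$ with respect to the law of $X$ depends only on $x_R$;*

*(ii) $\mu_\pm(|M_\pm-g|>\eta\Delta/2)\le\rho\eta/6$;*

*(iii) $|E\{w_\pm(Y)1_Q(X)v(X)\}-\mu_\pm v|\le\gamma/4$ for all measurable $v$ with $0\le v\le1$.*

**Proof:** By symmetry we treat the sign $+$. On $Q$ we have $|m-g|\le Lrh\le\eta\delta/8$. Some $R$-cell $Q'\subseteq Q$ contains a point where $m=M_+$. It has probability at least $(h/\Lambda)^r$, and $|m-M_+|\le\eta\delta/8$ on it. On the set $Q''=Q\cap\{M_+-g>\eta\Delta/2\}$ we have
$$M_--\eta\Delta/8\le m\le M_+-3\eta\Delta/8 .$$

We shall find a function $\Psi\ge0$ and a number $\psi_0\ge Z_0(\Lambda/h)^r$ such that

$$\Psi(m)\ge\psi_0\ \text{ on }Q',\qquad \Psi(m)\le e^{-\xi}\psi_0\ \text{ on }Q''. \tag{13}$$

Then $Z=E\{1_Q(X)\Psi(m(X))\}\ge(h/\Lambda)^r\psi_0\ge Z_0$. Let $\mu_+$ have density $1_Q\Psi(m)/Z$. Property (i) holds because $T\subseteq R$. Property (ii) holds because $\mu_+(Q'')\le e^{-\xi}(\Lambda/h)^r=\rho\eta/6$. By (8), the weight $\Psi^\sharp/Z$ satisfies (iii) with zero error. It remains to choose $\Psi$ and to round this weight.

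*Unknown error law.* Take
$$\Psi(u)=\sin^{2p}\{t_0(u-M_-)/(2p)\}.$$
This is an increasing function of $z=|u-M_-|\in[0,2]$, with logarithmic derivative $t_0\cot\{t_0z/(2p)\}\ge p/z$. At $u=m(x)$ we have $z\ge\Delta(1-\eta/8)$ on $Q'$, and $z\le\Delta(1-3\eta/8)$ on $Q''$.

Let $\psi_0$ be the value at $z=\Delta(1-\eta/8)$. Then $\psi_0\ge\{t_0\delta/(8p)\}^{2p}$. On $Q''$ we get $\Psi(m)\le e^{-p\eta/4}\psi_0\le e^{-\xi}\psi_0$, which proves (13).

The frequencies of $\Psi$ are $kt_0/p$, $|k|\le p$, and the moduli of its coefficients sum to one. By A2, for $|t|\le t_0$,
$$|\varphi(t)-1|\le t_0\sigma+2/8=1/2. \tag{14}$$
So the sine and cosine coefficients of $\Psi^\sharp/Z$ are at most $2/Z_0$ in absolute value. Rounding them towards zero gives $w_+\in\mathcal W$, within $\gamma/4$ of $\Psi^\sharp/Z$ uniformly.

*Known error law.* Put $s=\eta\delta/16$, so that $h\le s$ and $\xi\le ps^2\le2\xi$. Take $\Psi=\Psi_{b,p}$, with $b$ a grid point within $h$ of $M_+$. Then $|m-b|\le3s$ on $Q'$, and $|m-b|\ge5s$ on $Q''$. By (9), (13) holds with $\psi_0=e^{-9ps^2/2}\ge e^{-9\xi}$.

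Round $1/Z$ down to a multiple $a$ of $\gamma/4$, and take $w_+=a\Psi^\sharp$. The error in (iii) is at most $|aZ-1|\le\gamma/4$, because $Z\le1$. □

**Proof of Theorem 3:** Put
$$\tau=\min\{\gamma/(4B),\ t_0\delta(h/\Lambda)^{2r}/6\}.$$
Divide the weights by $B$, and split $e^{it_0Y}$ into its real and imaginary parts. The procedure then uses the data only through means of functions bounded by one. In Steps 1–4 we assume that all these means are within $\tau$ of their expectations.

*Step 1: balancing.* Let $T\in\mathcal C$ be a subset of $R$ with an active cell $Q$. Then $T\ne R$, so $|T|<r$. Consider the run with the weights of Lemma 4. Define the measures $\lambda_+=(1-\pi)\mu_+$ and $\lambda_-=\pi\mu_-$. At every update, $|\hat\lambda_\pm(S)-\lambda_\pm(S)|\le\gamma/2$.

The loss
$$\mathcal L(F)=\mu_+\log(1+e^{-F})+\mu_-\log(1+e^F)$$
has derivative $\lambda_-(S)-\lambda_+(S)$ in the direction $1_S$, and second derivative at most $1/2$. When an update is made, $\lambda_+(S)-\lambda_-(S)$ has the estimated sign and exceeds $\gamma$ in modulus. So the update lowers $\mathcal L$ by at least $2\gamma^2-\gamma^2=\gamma^2$.

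Since $\mathcal L\ge0$ and $\mathcal L(0)=2\log2<2$, the loop ends before reaching its cap. At the end,

$$|\lambda_+(S)-\lambda_-(S)|\le3\gamma\quad\text{for all $J$-cells $S$ with }|J|\le\omega,\ J\cap T=\emptyset. \tag{15}$$

*Step 2: a covariate of $R\setminus T$ is marked.* If the balancing loop marks one, there is nothing to prove. Otherwise $F$ depends only on $x_U$.

Let $W(x_R)$ be the density of $\mu_\pm$ in Lemma 4. By Remark 2.1,
$$E(W\mid X_U)\ge\Lambda^{-r}\int W\,dx_R\ge\Lambda^{-2r}EW=\rho .$$
So the total masses $a_\pm$ of $\lambda_\pm$ satisfy
$$a_++a_-\ge\rho E(1-\pi)+\rho E\pi=\rho .$$
By (15), $|a_+-a_-|\le3\gamma$, and hence $a_\pm\ge\rho/3$.

Put $\nu_\pm=\lambda_\pm/a_\pm$. Then $\nu_\pm\le3\mu_\pm/\rho$, and Lemma 4(ii) gives $\nu_\pm|M_\pm-g|\le\eta\Delta$. For the cells in (15),
$$|\nu_+(S)-\nu_-(S)|\le\frac{|\lambda_+(S)-\lambda_-(S)|+|a_+-a_-|}{a_+}\le\frac{18\gamma}{\rho}.$$

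Rounding each argument of $g_0$ to the centre of its bin changes $g_0$ by at most $Lrh$. By Lemma 1, the rounded function is a linear combination of the indicators of these cells. The absolute values of its coefficients sum to at most $(1+2/h)^r\le(3/h)^r$. Thus

$$|\nu_+g_0-\nu_-g_0|\le2Lrh+(3/h)^r\,18\gamma/\rho<\delta/2\le\Delta/2 .$$

So the conclusion of Lemma 3 cannot hold for both signs. For one sign and some $j\in A^*\setminus T$, we must have $s_j(\nu_\pm)>2\Lambda\theta$.

If $j'\in U$ is unmarked, the density of $\nu_\pm$ with respect to the law of $X$ does not involve $x_{j'}$. Then A1 gives $s_{j'}(\nu_\pm)\le\Lambda\theta$. The scores of the scan estimate $a_\pm s_j(\nu_\pm)$ and $a_\pm s_{j'}(\nu_\pm)$, each with error at most $\theta\gamma/(2h)$. These two values differ by more than $\rho\theta/3>\theta\gamma/h$. So the scan marks a covariate of $R\setminus T$.

*Step 3: a good candidate.* Starting from $\emptyset$ and applying Step 2 repeatedly, we reach a set $T^*\in\mathcal C$, contained in $R$, with no active cell. The oscillation of $m$ on each $T^*$-cell is at most $\delta+2Lrh\le2\delta$.

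*Step 4: the second stage.* A cell in at most $2r$ coordinates has probability at least $(h/\Lambda)^{2r}\ge2\tau$. So $\hat\Phi_V$ differs from the conditional mean of $e^{it_0Y}$ on the cell by at most
$$6\tau(\Lambda/h)^{2r}\le t_0\delta .$$
Let $\Phi=\varphi(t_0)e^{it_0m}$. By Step 3, $\|\hat\Phi_V-\Phi\|_\infty\le3t_0\delta$ for every set $V\supseteq T^*$ used by the procedure. The selection criterion is therefore at most $6t_0\delta$ at $T^*$, and so also at $\hat T$. Taking $T'=T^*$ gives
$$\|\hat\Phi_{\hat T}-\Phi\|_\infty\le9t_0\delta .$$

By (14), $|\Phi|\ge1/2$ and $|\arg\Phi|\le\pi/6+1/4$. Hence $|\hat\Phi_{\hat T}/\Phi-1|\le18t_0\delta<1/2$, and

$$\|\hat m-m-t_0^{-1}\arg\varphi(t_0)\|_\infty\le t_0^{-1}\arcsin(18t_0\delta)\le19\delta<\kappa/3 .$$

The functionals $\mathcal I_J$ and $\mathcal N_j$ are seminorms. They vanish on constants and are bounded by the supremum norm. So thresholding at $\kappa/2$ recovers the structure of a $\kappa$-separated function.

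*Step 5: the cost.* Here $c$ may change from line to line. We have $\log(1/h)\le c\{r+\log(2/\kappa)\}$. Both $1/\gamma$ and $e^\xi$ are at most $h^{-cr}$.

Each candidate produces at most $h^{-cr}|\mathcal W|^2$ new ones, so $|\mathcal C|\le(h^{-cr}|\mathcal W|^2)^r$. Each update examines at most $(2/h)^rd^\omega$ cells. The seminorms of the step function $\hat m$ are computed in $h^{-cr}$ operations. Therefore the number of means, and the number of operations per observation, are at most

$$p\,(h^{-r}|\mathcal W|)^{cr}\,d^\omega. \tag{16}$$

The function $F$ is a sum of at most $\lceil2/\gamma^2\rceil$ terms $\pm2\gamma1_S$. So every function whose mean can be requested belongs to a fixed finite family, whose log-cardinality is at most $\log|\mathcal W|+h^{-cr}\log d$. By Hoeffding's inequality, all these means are accurate to $\tau$, with probability at least $1-\alpha$, as soon as

$$n\ge\tau^{-2}h^{-cr}(1+\log|\mathcal W|)\log(d/\alpha). \tag{17}$$

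For an unknown error law, $p\le e^{cr}\log(2/\kappa)$. Then
$$\log B\le e^{cr}\log^2(2/\kappa),\qquad \log|\mathcal W|\le e^{cr}\log^3(2/\kappa).$$
For a known error law,
$$p\le e^{cr}\kappa^{-3},\qquad |\mathcal W|\le h^{-cr},\qquad B\le h^{-cr}\Omega(p).$$
Substituting in (16) and (17) gives (6) and (7). Steps 1–4 used only the accuracy $\tau$, so they also prove the statement on queries. □

**Proof of Theorem 4:** Let $\ell$ be as in Remark 2.2. Put

$$H_1=6\Lambda r,\qquad s=\frac{3^{-r}e^{-H_1}\kappa}4,\qquad \pi_0=\frac{(2\Lambda)^{-r}e^{-H_1}s}3,\qquad p=\lceil s^{-2}\log(2/\pi_0)\rceil,$$

and $\bar\ell=\min(\ell,H_1)$. For $j\in\Xi$ and $b\in s\mathbb Z\cap[-1,1]$, define

$$\Theta_{bj}=E\big[\Psi^\sharp_{b,p}(Y)\{\bar\ell(X_j)-2\Lambda\}\big]=E\big[\Psi_{b,p}(m(X))\{\bar\ell(X_j)-2\Lambda\}\big].$$

We return the index $j$ of the largest estimated value. For $j\in U$, A1 and $\int\ell<2$ give $\Theta_{bj}\le0$. We show that $\Theta_{bj}\ge\pi_0^2/2$ for some $b$ and some $j\in R$.

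Regard $m$ as a function on $[0,1]^R$. Let $x^*$ maximize it on the nonempty compact set $\{\sum_{j\in R}\ell(x_j)\le H_1\}$, and put $a=m(x^*)$. Consider the box
$$\prod_{j\in R}\big[x^*_j/2,\ (1+x_j^*)/2\big].$$

An affine function bounded by one on a subinterval of length $1/2$ is bounded by three on $[0,1]$. Applying this in each coordinate, after subtracting a constant, shows that the oscillation of $m$ on the box is at least $3^{-r}\kappa$.

The value $m(x^*)$ is a convex combination of the values at the vertices of the box. Each weight is at least $\prod_j\min(x_j^*,1-x_j^*)\ge e^{-H_1}$. So the maximizing vertex $v$ satisfies
$$m(v)\ge a+4s,\qquad \prod_{j\in R}\min(v_j,1-v_j)\ge2^{-r}e^{-H_1}.$$

For any multilinear $m$ and any point $v$, the set $\{m\ge m(v)\}$ has volume at least $\prod_j\min(v_j,1-v_j)$. This follows by induction on the dimension. Indeed, an affine function that is at least $m(v)$ at $v_j$ stays so on $[0,v_j]$ or on $[v_j,1]$. Hence
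$$P\{m(X)\ge a+4s\}\ge(2\Lambda)^{-r}e^{-H_1}.$$
There are at most $3/s$ grid points. So some grid point $b\ge a+3s$ has $P\{|m(X)-b|\le s\}\ge\pi_0$.

For this $b$, let $Z=E\Psi_{b,p}(m(X))$. By (9),
$$Z\ge\pi_0e^{-ps^2/2}\ge\pi_0^2/2,\qquad E\{\Psi_{b,p}(m(X))1_{\{m(X)\le a\}}\}\le e^{-9ps^2/4}\le Z/2 .$$
On $\{m>a\}$ we have $\sum_{j\in R}\bar\ell(x_j)\ge H_1$, by the definition of $a$. Therefore
$$\sum_{j\in R}\Theta_{bj}\ge H_1Z/2-2\Lambda rZ=\Lambda rZ,$$
and some $j\in R$ has $\Theta_{bj}\ge\pi_0^2/2$.

It suffices to estimate each $\Theta_{bj}$ to within $\pi_0^2/5$. There are at most $3d/s$ of them, and each is the mean of a function bounded by $H_1\Omega(p)$. Also $1/\pi_0\le e^{cr}/\kappa$ and $p\le e^{cr}\kappa^{-3}$. Hoeffding's inequality completes the proof. □

**Proof of Corollary 1:** For (i), use (6) with $\omega=1$, $\kappa=4^{-r}$ and $\alpha=1/d$. Then $\log\mathcal M\le e^{c'r}$, for some $c'$ depending on $\Lambda$. This is at most $\sqrt{\log d}$ if $c_1=1/(2c')$.

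For (ii), take $c_2=2/c_0$ and $c_3=c_0/8$. For large $d$ we have
$$N\ge e^{c_0r/2}\log d\ge c_3r\log d,$$
so Theorem 2 applies to every $\tau\ge d^{-c_3r}$. Since $d/r\ge\sqrt d$, the bound (4) is at least
$$d^{c_0r/4}/(144\Lambda^{2r})\ge d^{c_3r}.\qquad\square$$

**Proof of Corollary 2:** Here $\Omega(t)=1+t^2$. The first statement follows from Theorem 4 with $\kappa=1$, and the last one from (7).

For the second statement we may assume $r\le\sqrt d$, since the class increases with $r$. The hidden models have variance $1/2$, so their oscillation exceeds one. If $r/\log d\to\infty$, then $20/\sqrt N$ is eventually smaller than any inverse polynomial tolerance. The bound (4) then exceeds every fixed power of $d$. □

## References

Andoni A., Panigrahy R., Valiant G., Zhang L. (2014) Learning sparse polynomial functions. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 500–510.

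Awasthi P., Feldman V., Kanade V. (2013) Learning using local membership queries. *Conference on Learning Theory*. arXiv:1211.0996.

Azadkia M., Chatterjee S. (2021) A simple measure of conditional dependence. *The Annals of Statistics*, 49, 3070–3102.

Chandrasekaran G., Klivans A. (2025) Learning juntas under Markov random fields. arXiv:2506.00764.

Chen S., Meka R. (2020) Learning polynomials in few relevant dimensions. *Conference on Learning Theory*, 1161–1227.

Cheney E.W. (1966) *Introduction to Approximation Theory*. McGraw-Hill, New York.

Comminges L., Dalalyan A.S. (2012) Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*, 40, 2667–2696.

Diakonikolas I., Kane D.M., Stewart A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*. arXiv:1611.03473.

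Fan J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19, 1257–1272.

Fan Y., Kong Y., Li D., Lv J. (2016) Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Friedman J., Hastie T., Tibshirani R. (2000) Additive logistic regression: a statistical view of boosting. *The Annals of Statistics*, 28, 337–407.

Giordano F., Lahiri S.N., Parrella M.L. GRID for model structure discovering in high dimensional regression. DiSES Working Paper 3.231, Università degli Studi di Salerno.

Giordano F., Lahiri S.N., Parrella M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression. *The Annals of Statistics*, 48, 1848–1874.

Goldenshluger A., Lepski O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, 39, 1608–1632.

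Joshi N., Misiakiewicz T., Srebro N. (2024) On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kearns M. (1998) Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 983–1006.

Kocaoglu M., Shanmugam K., Dimakis A.G., Klivans A. (2014) Sparse polynomial learning and graph sketching. arXiv:1402.3902.

Lafferty J., Wasserman L. (2008) Rodeo: sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 28–63.

Lepski O., Nemirovski A., Spokoiny V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Li F., Morgan K.L., Zaslavsky A.M. (2018) Balancing covariates via propensity score weighting. *Journal of the American Statistical Association*, 113, 390–400.

Ozarow L.H., Wyner A.D. (1984) Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63, 2135–2157.

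Santha M., Vazirani U.V. (1986) Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33, 75–87.

Wyner A.D. (1975) The wire-tap channel. *Bell System Technical Journal*, 54, 1355–1387.
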